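# A modified Polak-Ribière-Polyak method with optimal complexity for convex functions of unknown Hölder smoothness and growth

Claude

*Autonomous unpublished manuscript*

**Abstract**

A restarted Polak-Ribière-Polyak (PRP) method with the sufficient descent property is proposed for convex minimization, smooth or nonsmooth. It develops the damped PRP methods of Sun and Liu (J. Inequal. Appl. 2015:125, 2015). It stores a fixed number of vectors and uses no problem constant, no target accuracy and no bound on the optimal value. For every finite convex function that attains its minimum, we bound the number of function and subgradient evaluations in terms of its level sets and approximate subdifferentials. On each class with Hölder exponent $\nu\in[0,1]$ and growth exponent $r\ge 1+\nu$, the bound is optimal up to a constant factor and an additive logarithm of the initial step parameter. We prove the matching lower bound for deterministic methods in high dimension, when the condition number exceeds an absolute constant. In particular, the optimal linear rate for sharp nonsmooth functions is attained without the optimal value and without an extra logarithmic factor. For differentiable convex functions, the same order bounds the number of iterations under any Wolfe line search.

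**Keywords:** conjugate gradient method; sufficient descent property; nonsmooth convex optimization; parameter-free method; optimal complexity

## 1 Introduction

We are concerned with the problem

$$\min f(x),\quad x\in\mathcal R^n, \tag{1}$$

where an *evaluation* at $x$ returns $f(x)$ and a gradient or subgradient $g(x)$. For differentiable $f$, the PRP method [1, 2] sets $x_{k+1}=x_k+\alpha_kd_k$, with $d_0=-g_0$ and

$$d_k=-g_k+\beta_k^{\rm PRP}d_{k-1},\qquad \beta_k^{\rm PRP}=\frac{g_k^\top y_{k-1}}{\|g_{k-1}\|^2},\qquad y_{k-1}=g_k-g_{k-1}.$$

The step size is often required to satisfy the Wolfe conditions

$$\begin{cases}f(x_k+\alpha_kd_k)\le f(x_k)+\rho\alpha_kg_k^\top d_k,\\ g(x_k+\alpha_kd_k)^\top d_k\ge\sigma g_k^\top d_k,\end{cases}\qquad 0<\rho<\sigma<1. \tag{2}$$

Gilbert and Nocedal [3] proved global convergence for the nonnegative part of $\beta_k^{\rm PRP}$ under a sufficient descent condition. Cheng [4] and Zhang *et al.* [5] changed the direction so that $g_k^\top d_k=-\|g_k\|^2$ always holds. Sun and Liu [6] added a multiple of $|g_k^\top d_{k-1}|$ to the denominator of $\beta_k^{\rm PRP}$, which allowed them to replace the strong Wolfe conditions by (2). Their purpose was to save evaluations, but their theorems do not bound the number of evaluations.

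Such bounds are poor for the classical formulas, which can be as slow as steepest descent on smooth strongly convex functions [7, 8]. Karimi and Vavasis [9] obtained optimal smooth rates by switching to accelerated gradient steps, and Kuruzov *et al.* [10] did so by subspace minimization. For nonsmooth functions, conjugate subgradient methods go back to Wolfe [11] and Lemaréchal [12].

A conjugate gradient method asks for no information about $f$. It is natural to ask whether such a method can need as few evaluations as the best method that is told all the constants. The usual setting for this question is the following. Let $f$ be convex, with minimum $f^*$ and solution set $X^*$. Suppose that $f(x_0)-f^*\le\Delta$ and

$$\begin{aligned}&\|g-g'\|\le L\|x-x'\|^\nu &&\text{for all }x,x'\text{ and }g\in\partial f(x),\ g'\in\partial f(x'),\\ &\operatorname{dist}(x,X^*)\le R\Big(\frac{f(x)-f^*}{\Delta}\Big)^{1/r}&&\text{whenever }f(x)\le f(x_0).\end{aligned} \tag{3}$$

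Here $0\le\nu\le1$, $1+\nu\le r\le\infty$ and $0^0=1$. Put

$$\kappa=\Big(\frac{LR^{1+\nu}}{\Delta}\Big)^{\frac2{1+3\nu}},\qquad q=\frac{2}{1+3\nu}\Big(1-\frac{1+\nu}{r}\Big),\qquad E(\varepsilon)=\kappa\int_\varepsilon^\Delta\Big(\frac\Delta\eta\Big)^q\frac{d\eta}\eta. \tag{4}$$

Nemirovskii and Nesterov [13] obtained complexity bounds of the order $E(\varepsilon)$ for accuracy $\varepsilon$, using the constants in (3). Universal methods [14-16] remove the need to know the smoothness. The growth need not be known either, provided $f^*$ is given [17, 18]. Without $f^*$, the general restart schemes pay a multiplicative price. Roulet and d'Aspremont [18] and Adcock *et al.* [19] search over logarithmic grids, and Renegar and Grimmer [20] run about $\log(1/\varepsilon)$ copies of a method.

For quadratic growth this price has been removed. Lan *et al.* [21] treated smooth strongly convex functions. The closest work to ours is that of Jiang *et al.* [22], whose parameter-free bundle-level method is optimal under Hölder smoothness and quadratic growth. We therefore claim no novelty for the order of our bound when $r\ge2$. To our knowledge, no parameter-free method was known to avoid the extra factors on the whole range $r\ge1+\nu$. This range includes the sharp nonsmooth case $\nu=0$, $r=1$, which contains all piecewise linear convex functions that are bounded below.

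In this paper we construct a modified PRP method that needs

$$O\big(E(\varepsilon)+|\ln(\Delta/t_{-1})|\big)$$

evaluations on every class (3) with $\kappa\ge1$, for all $\varepsilon\le\Delta/2$. Here $t_{-1}>0$ fixes the first trial step, and the hidden constant depends only on three fixed parameters of the method. This follows from a bound that holds for each convex function with a minimizer. The method has three ingredients. A PRP coefficient is applied to a separately stored memory vector. A damping like that of [6] replaces the bisection phase of the Wolfe search. Finally, the restarts are controlled by guesses of a lower bound for $f^*$, which later function values may refute.

Section 2 describes the method and proves the general bound. Section 3 specializes it to (3) and proves the matching lower bound. Section 4 contains closing remarks.

## 2 A universal PRP method

Except in Theorem 2.3, we use only the following assumption.

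**Assumption**

(H) The function $f:\mathcal R^n\to\mathcal R$ is convex and $X^*\neq\emptyset$.

We write $\Delta_0=f(x_0)-f^*$. For $s\ge0$, the approximate subdifferential is

$$\partial_sf(x)=\{v\mid f(z)\ge f(x)+v^\top(z-x)-s\ \text{ for all }z\}.$$

**Definition 2.1** For $0<\eta\le\Delta_0$, let $X(\eta)=\{x\mid f(x)\le f^*+\eta\}$ and

$$D(\eta)=\sup_{x\in X(\eta)}\operatorname{dist}(x,X^*),\qquad \Omega(\eta,s)=\sup_{x\in X(\eta)}\operatorname{diam}\partial_sf(x).$$

Let $N(\eta)$ be the least positive integer $N$ such that

$$D(\eta)\,\Omega(\eta,\eta/N)\le\eta\sqrt N, \tag{5}$$

with $N(\eta)=\infty$ if there is none. Finally, put

$$\bar N(\eta)=\sup_{\eta\le\eta'\le\Delta_0}N(\eta'),\qquad \mathcal N(\varepsilon)=\sum_{j\ge0:\ 2^j\varepsilon\le\Delta_0}\bar N(2^j\varepsilon).$$

These numbers are finite if $X(\Delta_0)$ is bounded. The method does not use them. Observe that

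$$v\in\partial_sf(x),\quad 0\le\theta\le1\quad\Longrightarrow\quad(1-\theta)g(x)+\theta v\in\partial_{\theta s}f(x). \tag{6}$$

Since $\Omega(\eta,\cdot)$ is nondecreasing, (6) gives

$$\Omega(\eta,s')\le(1+s'/s)\,\Omega(\eta,s),\qquad s>0,\ s'\ge0. \tag{7}$$

We first define the direction. Fix $0<\rho<\sigma<1$ and $\mu\ge(2-\sigma)/(1-\sigma)$; for example, $\rho=0.1$, $\sigma=0.5$ and $\mu=3$. The method keeps a working gradient $g_k\neq0$ and a memory vector, updated by

$$c_k=1+g_k^\top p_{k-1},\qquad a_k=\frac{\max\{c_k,0\}}{\|g_k\|^2},\qquad p_k=p_{k-1}-a_kg_k. \tag{8}$$

Define $\mu_k\in[0,\mu]$ by

$$\frac1{1+\mu_k}=\min\Big\{1,\max\Big\{\frac1{1+\mu},\frac{g_k^\top y_{k-1}}{\|g_k\|^2}\Big\}\Big\}, \tag{9}$$

and set

$$d_k=\frac{\|g_k\|^2}{h_k}(p_k-\mu_ka_kg_k),\qquad h_k=\begin{cases}1+\mu_kc_k,&c_k>0,\\ 1-c_k,&c_k\le0.\end{cases} \tag{10}$$

For a step size $\alpha_k>0$, write $z_k=x_k+\alpha_kd_k$ and $t_k=\alpha_k\|g_k\|^2$. Two kinds of steps are called *admissible*.

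- *Wolfe step.* The conditions (2) hold, $x_{k+1}=z_k$ and $g_{k+1}=g(z_k)$.
- *Damped step.* The first condition in (2) fails, and $x_{k+1}$ is a point of the segment $[x_k,z_k]$ with $f(x_{k+1})\le f(x_k)$ and

$$2\rho t_k\le4\big(f(x_k)-f(x_{k+1})\big)+\rho t_{k-1}. \tag{11}$$

After a damped step, the working gradient is

$$g_{k+1}=g_k+\theta_k\big(g(z_k)-g_k\big),\qquad\theta_k=\frac{\|g_k\|^2}{\|g_k\|^2+\max\{g(z_k)^\top d_k,0\}}. \tag{12}$$

An admissible step can be found as follows.

**Doubling search** Start with $t_k=t_{k-1}/2$. Double $t_k$ as long as the first condition in (2) holds and the second fails. If both hold, take the Wolfe step. If the first fails, take the damped step in which $x_{k+1}$ is the preceding trial point, or $x_{k+1}=x_k$ if there was only one trial.

The iterations are grouped into cycles.

**UPRP method** (Universal PRP method)

Step 0. Choose $x_0$ and $t_{-1}>0$. Set $k:=0$, $b:=1$, $w:=0$ and $i:=0$.

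Step 1. If $(i+1)^2\le w$, set $i:=i+1$ and let $m$ be the square of the largest power of 2 dividing $i$; the coming cycle is *probe number $i$*. Otherwise set $m:=b$ and $w:=w+b$; the coming cycle is *regular*. In both cases $m$ is called its *length*.

Step 2. Reset $g_k:=g(x_k)$, and stop if $g_k=0$. Set $p_{k-1}:=0$, $y_{k-1}:=0$ and $k_0:=k$.

Step 3. Compute $d_k$ by (8)-(10) and take an admissible step. Set $y_k:=g_{k+1}-g_k$ and $k:=k+1$. Repeat this step while $k<k_0+m$ and $g_k\ne0$.

Step 4. Record the *guess* $v=f(x_{k_0})-6T$ of this cycle, where $T=t_{k_0}+\dots+t_{k-1}$. Call a completed cycle *refuted* if its guess exceeds $f(x_k)$. Let $b$ be the least of $1,4,16,\dots$ that exceeds the lengths of all refuted cycles. Go to Step 1.

A guess is *correct* if $v\le f^*$. A cycle with a correct guess is never refuted. Since $f(x_k)$ is nonincreasing, $b$ is nondecreasing. Only the largest guess for each length needs to be kept, so the storage is a fixed number of vectors and a logarithmic number of scalars.

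**Remark 2.1** The direction (10) has the projected form of [4, 6], namely

$$d_k=-g_k+\frac{\|g_k\|^2}{h_k}\Big(p_{k-1}-\frac{g_k^\top p_{k-1}}{\|g_k\|^2}g_k\Big).$$

If $p_{k-1}=d_{k-1}/\|g_{k-1}\|^2$ and $g_k^\top d_{k-1}=0$, it is the PRP direction with the coefficient clipped as in (9). On a strictly convex quadratic with exact steps and $\rho\le1/2$, each cycle is a run of the linear conjugate gradient method.

**Remark 2.2** Several ingredients have earlier sources. For $c_k>0$, (8) is a rescaling of the modified Fletcher-Reeves recursion of [23], and $p_k$ plays the part of the aggregate vector in [11, 12]. The extra weight on $g_k$ in (10) is the optimistic correction used for acceleration in [24]. Formula (12) is a subgradient aggregation in the sense of [25], with a one-sided form of the denominator of [6]. Testing and discarding estimates is common in parameter-free methods [21, 22], and the probe lengths are related to the universal restart sequence of [26].

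Put $\delta_k=a_k\|g_k\|$ and $\phi_k=f(x_k)+\rho t_{k-1}/4$.

**Lemma 2.1** *The directions of the* UPRP *method satisfy*

$$g_k^\top d_k=-\|g_k\|^2,\qquad\|d_k\|\le\|g_k\|^2\|p_k\|,\qquad\|p_k\|^2+\delta_k^2=\|p_{k-1}\|^2+2a_k. \tag{13}$$

*If* (H) *holds, the doubling search ends with an admissible step, and every admissible step satisfies*

$$g_{k+1}^\top d_k\ge\sigma g_k^\top d_k,\qquad\phi_k-\phi_{k+1}\ge\rho t_k/4. \tag{14}$$

*For a damped step we also have $g_{k+1}^\top d_k\le0$.*

*Proof* If $c_k>0$, then $g_k^\top p_k=-1$. Hence $g_k^\top(p_k-\mu_ka_kg_k)=-h_k$ and $\delta_k=c_k/\|g_k\|\le c_k\|p_k\|$. If $c_k\le0$, then $a_k=0$ and $g_k^\top p_k=-h_k\le-1$. The first two relations in (13) follow in both cases. The third follows by squaring (8), because $a_kc_k=\delta_k^2$.

The first condition in (2) now reads $f(z_k)\le f(x_k)-\rho t_k$. Since $f$ is bounded below, the doubling stops. If it ends with a damped step, then either $t_k=t_{k-1}/2$ or $f(x_k)-f(x_{k+1})\ge\rho t_k/2$, so (11) holds. Wolfe steps satisfy (11) as well, and (11) is the second inequality in (14).

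For a damped step, convexity gives $\alpha_kg(z_k)^\top d_k\ge f(z_k)-f(x_k)>-\rho t_k$. By (12),

$$g_{k+1}^\top d_k=\min\{g(z_k)^\top d_k,0\}\in[-\rho\|g_k\|^2,0].$$

For a Wolfe step, the first inequality in (14) is part of (2). □

The next three lemmas concern one cycle, whose iterations we number from 0. At its last point, $g_k$ means the vector produced by Step 3, before the reset. If this vector is nonzero, we define $c_k$, $a_k$, $p_k$ and $\delta_k$ there by the same formulas.

The first lemma shows that the weights $a_k$ must be large if the working gradient changes slowly.

**Lemma 2.2** *Let* (H) *hold. Suppose that a cycle performs $m$ iterations and $g_m\ne0$. Put $W=\sum_{k=0}^ma_k$ and $Y=\sum_{k=0}^{m-1}\|y_k\|$. Then*

$$m^{3/2}\le K\sqrt{2W}\,Y,\qquad K=27(1+\mu)(1-\sigma)^{-3/2}. \tag{15}$$

*Proof* Summing the last relation in (13), we get

$$\sum_{k=0}^m\delta_k^2\le2W,\qquad\|p_k\|^2\le2W\quad(0\le k\le m). \tag{16}$$

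Let $e_k=(1+\mu)\delta_k(\|y_{k-1}\|+\|y_k\|)$. We claim that

$$c_{k+1}\ge c_k+(1-\sigma)(1+|c_k|)-2e_k,\qquad0\le k<m. \tag{17}$$

By (10) and (14),

$$c_{k+1}=1+g_{k+1}^\top p_k\ge1-\sigma h_k+\mu_ka_kg_{k+1}^\top g_k.$$

If $c_k\le0$, the right side equals $c_k+(1-\sigma)(1+|c_k|)$. If $c_k>0$, we substitute $g_{k+1}=g_k+y_k$ and obtain

$$c_{k+1}\ge(1-\sigma)(1+\mu_kc_k)-\mu\delta_k\|y_k\|.$$

When $\mu_k=\mu$, this gives (17), since $(1-\sigma)\mu\ge2-\sigma$. When $\mu_k<\mu$, (9) shows that $\|g_k\|\le(1+\mu)\|y_{k-1}\|$. Then $(2-\sigma)c_k\le2(1+\mu)\delta_k\|y_{k-1}\|$, and (17) follows again.

Consider the increasing function $\psi(c)=\int_0^c(1+|s|)^{-1}ds$. Between $c$ and $c+(1-\sigma)(1+|c|)$ it increases by at least $(1-\sigma)/2$. On any interval of length $2e$ it increases by at most $2\ln(1+e)$. Also $\ln(1+e)\le\min\{e,\sqrt e\}\le e^{2/3}$ for $e\ge 0$. Thus (17) implies

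$$\psi(c_{k+1})\ge\psi(c_k)+\frac{1-\sigma}2-2e_k^{2/3}. \tag{18}$$

Put $Z=(1+\mu)\sqrt{2W}\,Y$. Hölder's inequality and (16) give

$$\sum_{k<m}e_k^{2/3}\le(1+\mu)^{2/3}(2W)^{1/3}(2Y)^{2/3}=(2Z)^{2/3}.$$

Since $d_0=-g_0$, (14) yields $(1-\sigma)\|g_0\|\le\|y_0\|$. Therefore $\|g_m\|\le\|g_0\|+Y\le\mu Y$, so that $c_m\le\delta_m\|g_m\|\le Z$ and $\psi(c_m)\le Z^{2/3}$. We sum (18) and use $\psi(c_0)=\psi(1)>0$ to get

$$\frac{(1-\sigma)m}2\le(1+2^{5/3})Z^{2/3}\le\frac92Z^{2/3}.$$

This is (15). □

**Lemma 2.3** *Let* (H) *hold, and let a cycle start at a point with $f(x_0)-f^*=\eta>0$. There are affine functions $\ell_k\le f$ with gradients $g_k$, and numbers $\tau_k\ge0$, such that throughout the cycle*

$$\ell_k(x_k)\ge f(x_0)-T,\qquad\|y_k\|\le\Omega(\eta,\tau_k),\qquad\sum_k\tau_k\le2T. \tag{19}$$

*Proof* Put $\theta_k=1$ for a Wolfe step. Define $\ell_0(x)=f(x_0)+g_0^\top(x-x_0)$ and

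$$\ell_{k+1}(x)=(1-\theta_k)\ell_k(x)+\theta_k\big(f(z_k)+g(z_k)^\top(x-z_k)\big).$$

These are minorants of $f$ with the required gradients. Let $\lambda_k=\ell_k(x_k)$ and $\tau_k=\lambda_{k+1}-\lambda_k+2t_k$. We show that

$$\lambda_{k+1}\ge\lambda_k-t_k,\qquad\|y_k\|\le\Omega(\eta,\tau_k). \tag{20}$$

Note that all iterates of the cycle lie in $X(\eta)$.

For a Wolfe step, $\lambda_{k+1}=f(x_{k+1})\ge\ell_k(x_{k+1})=\lambda_k-t_k$. The error of $\ell_k$ at $x_{k+1}$ is at most $\tau_k$. So $g_k$ and $g_{k+1}$ both lie in $\partial_{\tau_k}f(x_{k+1})$, and (20) holds.

For a damped step, let $s=f(x_k)-\lambda_k\ge0$. Since $g_{k+1}^\top d_k\le0$ and $f(z_k)\ge f(x_k)-t_k$, we have

$$\lambda_{k+1}\ge\ell_{k+1}(z_k)\ge(1-\theta_k)(\lambda_k-t_k)+\theta_k(f(x_k)-t_k)=\lambda_k+\theta_ks-t_k.$$

This proves the first part of (20) and shows that $\tau_k\ge\theta_ks+t_k$. Next, $g_k\in\partial_sf(x_k)$. Moreover $g(z_k)\in\partial_{t_k/\theta_k}f(x_k)$, because

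$$f(x_k)-f(z_k)+\alpha_kg(z_k)^\top d_k\le t_k+\alpha_k\max\{g(z_k)^\top d_k,0\}=t_k/\theta_k.$$

By (6), both $(1-\theta_k)g(x_k)+\theta_kg(z_k)$ and $(1-\theta_k)g(x_k)+\theta_kg_k$ lie in $\partial_{\tau_k}f(x_k)$. Their difference is $y_k$, so (20) holds.

Since $\lambda_k\le f(x_k)\le f(x_0)=\lambda_0$, summation gives (19). □

**Lemma 2.4** *Let* (H) *hold. If a cycle starts at a point with $f(x_0)-f^*=\eta>0$ and has length $m\ge36K^2N(\eta)$, then its guess is correct.*

*Proof* Suppose that the guess is not correct, that is, $\eta>6T$. Let $x^*\in X^*$ be nearest to the last point of the cycle. From $\ell_k(x^*)\le f^*$ and (19),

$$g_k^\top(x_k-x^*)\ge\eta-T>0.$$

Hence no $g_k$ vanishes, the cycle performs all $m$ iterations, and Lemma 2.2 applies. Multiply the last inequality by $a_k$ and sum by parts, using $a_kg_k=p_{k-1}-p_k$. By (13), $\|x_{k+1}-x_k\|\le t_k\|p_k\|$. Together with (16), this gives

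$$W(\eta-T)\le p_m^\top(x^*-x_m)+\sum_{k<m}p_k^\top(x_{k+1}-x_k)\le\sqrt{2W}D(\eta)+2WT.$$

As $W\ge a_0>0$ and $3T<\eta/2$, we obtain $\sqrt{2W}<4D(\eta)/\eta$. On the other hand, (7) and (19) imply

$$Y\le\sum_{k<m}\Big(1+\frac{m\tau_k}\eta\Big)\Omega(\eta,\eta/m)\le\frac43m\,\Omega(\eta,\eta/m).$$

We insert both estimates in (15) and use $m\ge N(\eta)$ and (5):

$$\sqrt m\le\frac{16K}{3\eta}D(\eta)\,\Omega(\eta,\eta/m)\le\frac{16K}3\sqrt{N(\eta)}.$$

This contradicts $m\ge36K^2N(\eta)$. □

We return to the original numbering. A short cycle may give a wrong guess that stays unrefuted for a long time. The next lemma shows that cycles which survive a later correct cycle have made real progress. For a cycle $\mathcal C$, let $\Psi(\mathcal C)$ be the value of $\phi_k-f^*$ at its end.

**Lemma 2.5** *Let* (H) *hold. Let $\mathcal C'$ be a cycle, and let $\mathcal C$ be a later cycle with a correct guess. If $l$ of the cycles strictly between them are unrefuted at the end of $\mathcal C$, then*

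$$\Psi(\mathcal C)\le\frac{25}\rho\Big(1+\frac\rho{25}\Big)^{-l}\Psi(\mathcal C').$$

*Proof* Let $\phi^-$ and $\phi^+$ be the values of $\phi_k$ at the start and end of any cycle. By (14) and the definition of its guess $v$,

$$\phi^+-v\le\frac{25}4T\le\frac{25}\rho(\phi^--\phi^+). \tag{21}$$

Let $F\ge f^*$ be the value of $f$ at the end of $\mathcal C$. Up to that time, $\phi_k-F$ is positive and decreasing. An unrefuted cycle has $v\le F$, so (21) gives

$$\phi^--F\ge(1+\rho/25)(\phi^+-F).$$

Thus $\phi^--F\le(1+\rho/25)^{-l}\Psi(\mathcal C')$ at the start of $\mathcal C$. For $\mathcal C$ itself we have $v\le f^*$ and $\phi^+\ge F$, and (21) gives $\Psi(\mathcal C)\le(25/\rho)(\phi^--F)$. □

We can now prove the main result. From here on, $C$ denotes constants that depend only on $\rho$, $\sigma$ and $\mu$.

**Theorem 2.1** *Let* (H) *hold and $0<\varepsilon<\Delta_0$, with $\mathcal N(\varepsilon)<\infty$. For any choice of admissible steps, the* UPRP *method reaches $f(x_k)-f^*\le\varepsilon$ with*

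$$k\le C\big(\mathcal N(\varepsilon)+\ln(1+t_{-1}/\Delta_0)\big). \tag{22}$$

*If only Wolfe steps are taken, the logarithmic term can be omitted.*

*Proof* We proceed in four steps.

Step I. Grouping the cycles. Put $\bar N(\eta)=1$ for $\eta>\Delta_0$. For each $j\ge0$ with $2^j\varepsilon<\Delta_0+t_{-1}$, let $M_j$ be the least power of 4 such that

$$M_j\ge36K^2\bar N\big(2^{\max\{j-1,0\}}\varepsilon\big).$$

Then $M_j$ is nonincreasing in $j$, and

$$S:=\sum_jM_j\le C\big(\mathcal N(\varepsilon)+\ln(1+t_{-1}/\Delta_0)\big). \tag{23}$$

Consider any finite initial sequence of cycles after which $f(x_k)-f^*>\varepsilon$. Let $w^*$ be the value of $w$ at its end. To each of these cycles assign the index $j$ for which $2^j\varepsilon<\Psi(\mathcal C)\le2^{j+1}\varepsilon$. The cycles with $M_j=M$ form *group $M$*. Since $\Psi$ decreases, each group consists of consecutive cycles, and the groups occur in increasing order of $M$. Let $J_M$ be the number of indices $j$ with $M_j=M$, so that $\sum_MJ_MM=S$.

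Suppose that a cycle with index $j$ has a wrong guess, and let $\eta$ be the value of $f-f^*$ at its start. Then $\eta>6T$, so $\Psi(\mathcal C)\le\eta+T/4<2\eta$. Hence $\eta>2^{\max\{j-1,0\}}\varepsilon$, and by Lemma 2.4 the length of the cycle is less than $M_j$.

It follows that $b\le M$ before and after each cycle of group $M$. It also follows that the probes of this group whose numbers are divisible by $\sqrt M$ have correct guesses. We call these probes *checkpoints*.

Step II. Two properties of group $M$. Put

$$A=2+\frac{\ln(50/\rho)}{\ln(1+\rho/25)},\qquad B=AJ_M,\qquad P=2\sqrt{Mw^*}+2M.$$

(a) *At the end of a checkpoint, at most $B$ completed cycles of the group have length at least the current $b$.*

Indeed, such cycles are unrefuted. The values of $\Psi$ in the group differ by a factor of at most $2^{J_M}$. By Lemma 2.5, the number of unrefuted cycles strictly between the first cycle of the group and the checkpoint is at most

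$$\frac{\ln(25/\rho)+J_M\ln2}{\ln(1+\rho/25)}.$$

Adding the two end cycles proves (a).

(b) *In a sequence of consecutive cycles of the group that contains no checkpoint, the regular cycles have total length at most $P$.*

During such a sequence the counter $i$ stays in $[i_0,i_0+\sqrt M-1]$ for some integer $0\le i_0\le\sqrt{w^*}$. A regular cycle is chosen only when $i^2\le w<(i+1)^2$. So all these cycles start with $w\in[i_0^2,(i_0+\sqrt M)^2)$. The last of them has length at most $M$, which proves (b).

Step III. The cost of a group. Let $w_M$ be the total length of the regular cycles in group $M$. We show that

$$w_M\le\frac43BM+(3+\log_2B)P. \tag{24}$$

If the group has fewer than two checkpoints, (b) gives $w_M\le2P$. Otherwise, the regular cycles before the second checkpoint contribute at most $2P$.

Let $b_2$ be the value of $b$ after the second checkpoint. Among the $\sqrt M$ probes after the first checkpoint, up to and including the second, exactly $\sqrt{M/b_2}$ have length at least $b_2$. By (a), $b_2\ge M/B^2$. The later regular cycles of the group therefore have at most $1+\log_2B$ different lengths, all powers of 4 not exceeding $M$.

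Fix one of these lengths $b'$. Take the last regular cycle of length $b'$ in the group, and the last checkpoint before it. At the end of this checkpoint $b\le b'$. By (a), at most $B$ cycles of length $b'$ in the group precede the checkpoint. By (b), the regular cycles of length $b'$ that follow it have total length at most $P$. Summing $Bb'+P$ over $b'$ gives (24).

Step IV. Summation. Since $3+\log_2B\le6B^{1/4}$ and $BM\le AS$, (24) implies

$$w_M\le14AJ_MM+12(AS)^{1/4}M^{1/4}\sqrt{w^*}.$$

The numbers $M$ are distinct powers of 4 not exceeding $S$, so $\sum_MM^{1/4}\le\frac72S^{1/4}$. Consequently,

$$w^*\le14AS+42\sqrt{ASw^*},$$

which gives $w^*\le43^2AS$.

At any time, the total length of the probes is at most

$$\sum_{2^s\le i}4^s\,\frac i{2^s}\le2i^2\le2w.$$

Hence only finitely many cycles end with $f(x_k)-f^*>\varepsilon$. The next cycle increases $w$ by at most $M_0\le S$. The accuracy $\varepsilon$ is therefore reached within $3(43^2A+1)S$ iterations, and (22) follows from (23).

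If only Wolfe steps are taken, the same run is admissible for every $t_{-1}>0$, and we let $t_{-1}\to0$. □

**Theorem 2.2** *Under the assumptions of Theorem 2.1, the* UPRP *method with the doubling search reaches $f(x_k)-f^*\le\varepsilon$ after at most*

$$C\big(\mathcal N(\varepsilon)+|\ln(\Delta_0/t_{-1})|\big)$$

*evaluations, all trial points included.*

*Proof* Iteration $j$ uses exactly $2+\log_2(t_j/t_{j-1})$ evaluations. Step 2 needs none after the one at $x_0$, since every iterate has already been evaluated. By (14), $\rho t_{k-1}/4\le\phi_k-f^*\le\Delta_0+\rho t_{-1}/4$. So the first $k$ iterations use

$$1+2k+\log_2\frac{t_{k-1}}{t_{-1}}\le1+2k+\log_2\Big(1+\frac{4\Delta_0}{\rho t_{-1}}\Big)$$

evaluations. The result follows from (22) and $\mathcal N(\varepsilon)\ge1$. □

With Wolfe steps, the method also has the global convergence property studied in [6].

**Theorem 2.3** *Let $f$ be continuously differentiable and bounded below, but not necessarily convex. Suppose that its gradient is Lipschitz continuous on an open convex set containing $\{x\mid f(x)\le f(x_0)\}$. If only Wolfe steps are taken, then the* UPRP *method stops at a stationary point or satisfies $\liminf_{k\to\infty}\|g(x_k)\|=0$.*

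*Proof* Here $g_k=g(x_k)$. Suppose that $\|g_k\|\ge\varepsilon>0$ for all $k$. By (13), which does not use convexity,

$$\|p_k\|^2-\|p_{k-1}\|^2=2a_k-a_k^2\|g_k\|^2\le\|g_k\|^{-2}.$$

Thus $\|p_k\|^2\le(k+1)/\varepsilon^2$, and $(g_k^\top d_k)^2/\|d_k\|^2\ge\varepsilon^2/(k+1)$. But under the stated assumptions, descent directions with Wolfe steps satisfy Zoutendijk's condition $\sum_k(g_k^\top d_k)^2/\|d_k\|^2<\infty$ [27]. This is a contradiction. □

## 3 Optimality results

In this section we evaluate the bound of Theorem 2.2 on the classes (3) and show that its order cannot be improved. Write

$$R_\eta=R(\eta/\Delta)^{1/r},\qquad\kappa(\eta)=\Big(\frac{LR_\eta^{1+\nu}}\eta\Big)^{\frac2{1+3\nu}}=\kappa\,(\Delta/\eta)^q,$$

and note that $0\le q\le2$.

**Lemma 3.1** *Let* (H) *hold, and suppose that $\|g-g'\|\le\omega(\|x-x'\|)$ for all $x,x'$ and all $g\in\partial f(x)$, $g'\in\partial f(x')$. If $D\ge D(\eta)$ and a positive integer $N$ satisfies*

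$$4D\,\omega(4DN^{-3/2})\le\eta\sqrt N,$$

*then $N(\eta)\le N$.*

*Proof* For $v\in\partial_sf(x)$, a unit vector $u$ and $a>0$, we have

$$f(x)+av^\top u-s\le f(x+au)\le f(x)+ag(x)^\top u+a\,\omega(a).$$

Hence $\|v-g(x)\|\le s/a+\omega(a)$, and $\Omega(\eta,s)\le2s/a+2\omega(a)$. Taking $s=\eta/N$ and $a=4DN^{-3/2}$ gives (5). □

**Theorem 3.1** *Let* (H) *and* (3) *hold, with $\Delta_0\le\Delta$ and $\kappa\ge1$. For every $0<\varepsilon\le\Delta/2$, the* UPRP *method with the doubling search reaches $f(x_k)-f^*\le\varepsilon$ after at most*

$$C\big(E(\varepsilon)+|\ln(\Delta/t_{-1})|\big)$$

*evaluations. If $f$ is differentiable and arbitrary Wolfe steps are used instead, $CE(\varepsilon)$ iterations suffice.*

*Proof* We may assume $\Delta_0>\varepsilon$. Lemma 3.1 with $\omega(a)=La^\nu$ and $D=R_\eta$ gives $N(\eta)\le\lceil16\kappa(\eta)\rceil$. Since $\kappa(\eta)$ is nonincreasing and at least 1, we get $\bar N(\eta)\le17\kappa(\eta)$. Using $\kappa(\varepsilon)\le4\kappa(2\varepsilon)$, we obtain

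$$\mathcal N(\varepsilon)\le85\sum_{j\ge1:\ 2^j\varepsilon\le\Delta}\kappa(2^j\varepsilon)\le\frac{85}{\ln2}E(\varepsilon).$$

Also $\ln(\Delta/\Delta_0)\le\ln(\Delta/\varepsilon)\le E(\varepsilon)$. Now apply Theorems 2.1 and 2.2. □

Table 1 lists the familiar special cases. One run of the method satisfies all the bounds that apply to the given function.

**Table 1 The order of $E(\varepsilon)$**

| Class | $\nu$ | $r$ | Order |
|---|---|---|---|
| Nonsmooth, sharp minimum | 0 | 1 | $(LR/\Delta)^2\ln(\Delta/\varepsilon)$ |
| Nonsmooth, quadratic growth | 0 | 2 | $L^2R^2/(\Delta\varepsilon)$ |
| Nonsmooth | 0 | $\infty$ | $(LR/\varepsilon)^2$ |
| Smooth, quadratic growth | 1 | 2 | $\sqrt{LR^2/\Delta}\,\ln(\Delta/\varepsilon)$ |
| Smooth | 1 | $\infty$ | $\sqrt{LR^2/\varepsilon}$ |

**Remark 3.1** Lemma 3.1 is not limited to powers. If $f$ is $\lambda$-strongly convex and $\omega(a)=L_0+L_1a$, then $D(\eta)^2\le2\eta/\lambda$. The lemma gives $N(\eta)\le1+128L_0^2/(\lambda\eta)+8\sqrt{L_1/\lambda}$. So, for $\varepsilon\le\Delta_0/2$,

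$$\mathcal N(\varepsilon)=O\Big(\big(1+\sqrt{L_1/\lambda}\big)\ln\frac{\Delta_0}\varepsilon+\frac{L_0^2}{\lambda\varepsilon}\Big).$$

The orders (4) are the ones described as optimal in [13, 18]. We prove the lower bound for exactly our classes, with constants independent of $\nu$ and $r$. The proof uses the resisting oracle of [7] and smoothing by infimal convolution, as in [28].

**Theorem 3.2** *Fix the parameters in* (3) *with $\kappa\ge72$, and let $0<\varepsilon\le\Delta/2$. Let $l\le E(\varepsilon)/1200$ be a positive integer, and let $n\ge2l$ and $x_0=0$. For every deterministic method based on evaluations, there is a function satisfying* (H)*,* (3) *and $\Delta_0\le\Delta$ such that $f-f^*>\varepsilon$ at the first $l$ evaluated points.*

*Proof* Let $\eta=\min\{\Delta,\varepsilon\exp(1/q)\}$, with $\eta=\Delta$ if $q=0$. If $\eta<\Delta$, then $E(\varepsilon)\le\kappa(\varepsilon)/q=\kappa(\varepsilon)\ln(\eta/\varepsilon)$. If $\eta=\Delta$, then again $E(\varepsilon)\le\kappa(\varepsilon)\ln(\eta/\varepsilon)$. In both cases $\kappa(\varepsilon)\le\exp(1)\kappa(\eta)$. Put $N=\lfloor\kappa(\eta)/36\rfloor$. Then $N\ge2$ and $N\ge\kappa(\eta)/54$, so

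$$l\le\frac N8\ln\frac\eta\varepsilon. \tag{25}$$

Step I. A function that reveals one coordinate at a time. On $\mathcal R^l$ define

$$Q_j(v)=\sum_{s<j}v_s^2+Nv_j^2,\qquad H(y)=\min_v\Big\{\max_{1\le j\le l}Q_j(v)+N^2\|v-y\|^2\Big\}.$$

The Moreau envelope $H$ is convex, even and homogeneous of degree two. Its gradient is $2N^2(y-v)$, where $v$ is the minimizer, and it is $2N^2$-Lipschitz. From $\|v\|^2\le\max_jQ_j(v)\le N\|v\|^2$ we get

$$\tfrac12\|y\|^2\le H(y)\le N\|y\|^2.$$

Let $\gamma=(1-1/N)^2$ and $\xi_j=\gamma^{j-1}\xi_1$, where $\xi_1>0$ is chosen so that $2H(-\xi)=R_\eta^2$. Suppose that $y_j=-\xi_j$ for all $j\ge i$. Let $v$ be the minimizer when the maximum in $H$ is restricted to $j\le i$. Then $v_j=y_j$ for $j>i$. Optimality in coordinate $i$ gives $\vartheta Nv_i+N^2(v_i-y_i)=0$ for some $\vartheta\in[0,1]$, so $|v_i|\ge(1-1/N)\xi_i$. For $i\le j<l$ it follows that

$$Q_{j+1}(v)-Q_j(v)=Nv_{j+1}^2-(N-1)v_j^2\le N\xi_j^2\big(\gamma^2-(1-1/N)^3\big)\le0.$$

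Hence $v$ is also the minimizer for the full maximum. Thus $\nabla H(y)$ vanishes in the coordinates $j>i$.

Keeping only coordinate $i$, we also see that $H(y)\ge N^2\xi_i^2/(N+1)$, with equality when $i=1$. Therefore

$$H(y)\ge\gamma^{2(i-1)}H(-\xi). \tag{26}$$

Step II. The objective function. For an $n\times l$ matrix $U$ with orthonormal columns $u_1,\dots,u_l$, put $x^*=U\xi$ and

$$G(x)=H(U^\top x-\xi)+\|x-UU^\top x\|^2,\qquad V=\sqrt{2G},\qquad f=\eta\,(V/R_\eta)^{1+\nu}.$$

Then $V(x)$ is a norm of $x-x^*$, and $\|x-x^*\|\le V(x)\le\sqrt{2N}\|x-x^*\|$. So $f$ is convex, $f^*=0$ and $f(0)=\eta\le\Delta$. If $f(x)\le\eta$, then

$$\|x-x^*\|\le R_\eta(f(x)/\eta)^{1/(1+\nu)}\le R(f(x)/\Delta)^{1/r}.$$

This is the second condition in (3).

To check the first, take $x,x'\ne x^*$ with $a=V(x)\ge a'=V(x')$, and let $s=\|x-x'\|$. We have $\nabla V^{1+\nu}=(1+\nu)V^{\nu-1}\nabla G$ and $\|\nabla G\|\le\sqrt{2N}\,V$. The difference of $\nabla V^{1+\nu}$ at the two points therefore has norm at most $6\sqrt Na^\nu$. Its norm is also at most

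$$2\Big(2N^2a^{\nu-1}s+\big((a')^{\nu-1}-a^{\nu-1}\big)\sqrt{2N}\,a'\Big)\le6N^2a^{\nu-1}s,$$

because $((a')^{\nu-1}-a^{\nu-1})a'\le a^{\nu-1}(a-a')\le a^{\nu-1}\sqrt{2N}s$. The geometric mean of the two bounds, with weights $1-\nu$ and $\nu$, is $6N^{(1+3\nu)/2}s^\nu$. Since $N\le\kappa(\eta)/36$, this gives $\|\nabla f(x)-\nabla f(x')\|\le Ls^\nu$. Subgradients at $x^*$ are convex combinations of limits of gradients, so the inequality extends to them.

Step III. The choice of $U$. When the method requests its $i$th evaluation, at a point $z_i$, choose a unit vector $u_i$ orthogonal to $z_1,\dots,z_i$ and $u_1,\dots,u_{i-1}$. This is possible since $n\ge2l$. Then $u_j^\top z_i=0$ for all $j\ge i$. By Step I, $f(z_i)$ and $\nabla f(z_i)$ depend only on $u_1,\dots,u_i$, so the answers agree with the final $U$. By (26), $\gamma\ge\exp(-4/N)$ and (25),

$$f(z_i)\ge\gamma^{2(i-1)}\eta>\exp(-8l/N)\,\eta\ge\varepsilon,\qquad1\le i\le l.$$

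The theorem is proved. □

## 4 Conclusion

One modified PRP method attains the optimal order of evaluations on all the convex classes (3), from sharp nonsmooth functions to smooth ones. Optimality is meant in the deterministic, high-dimensional sense of Theorem 3.2. Not knowing the smoothness, the growth and the optimal value costs only a constant factor and an additive logarithm of the initial step parameter.

The constants in our proofs are large, the analysis assumes exact arithmetic, and we have not tested the method numerically. Theorem 2.2 also applies outside the classes (3), but we have not shown that it is optimal there. In particular, we do not know whether $\bar N$ can be replaced by $N$ in the definition of $\mathcal N(\varepsilon)$.
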